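# Rank-Free Error Bounds and Exact Minimax Risk in Sparse Latent Factor Models

Claude

*Autonomous unpublished manuscript*

Sparse latent factor models write the preferences of $U$ users for $M$ items as a product of two matrices with $K$ columns and $s$ nonzero entries in total. For $n$ observed ratings, Zhu, Shen, and Ye (2016) bounded the squared Hellinger error of the $L_0$-regularized likelihood estimate by a multiple of $(s/n)\log\{(U+M)K/s\}$. We show that, for $s\ge U+M$, the same method attains the rate $(s/n)\log\Delta$, where $\Delta$ is the largest expected number of ratings of one user or item. This holds for every rank and for arbitrary sampling probabilities, with a regularization parameter that does not depend on $s$. We then determine the minimax risk, including its leading constant. Under uniform sampling it is asymptotic to $\kappa(s/n)\log\min\{(U+M)K/s,\Delta\}$ whenever the logarithm diverges and this expression tends to zero. The constant $\kappa$ is the supremum of the ratio of Bayes risk to mutual information for a single rating. The results cover normal, binary, and ordinal ratings.

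KEY WORDS: Collaborative filtering; Hashing; Local entropy; Matrix completion; Sharp constant; Sparse factorization.

## 1. INTRODUCTION

A recommender system must predict many preferences from few ratings. A large population may have many distinct tastes, although each user has only a few of them. The preference matrix then has high rank but sparse factors. This article asks how many ratings each nonzero entry of those factors costs.

Put $N=U+M$. Theorem 1 of Zhu, Shen, and Ye (2016), hereafter ZSY, gives the $L_0$-method a squared Hellinger error of order
$$
\frac sn\log\frac{NK}{s},\tag{1}
$$
where $K$ must be at least the true rank and the regularization parameter depends on $s$. Related models have been studied since. With one sparse factor, Soni et al. (2016) paid $\log N$ per parameter, and Sambasivan and Haupt (2018) gave lower bounds matching up to that logarithm. Gao et al. (2016) found optimal rates for biclustering. Klopp et al. (2019) treated row-sparse factors around a dense core, obtaining optimal orders for finite alphabets and complete data, with a logarithmic gap for real-valued factors. All these upper bounds charge each sparse coefficient an amount that grows with the latent or ambient dimension. None identifies the leading constant.

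We obtain two improvements. First, the logarithm in (1) can be replaced by $\log\Delta$ for the $L_0$-method itself. Thus (1) is not the optimal rate when the rank is high and most values are missing. Second, taking the smaller of the two logarithms gives the minimax risk, and our upper and lower bounds agree in their leading constant.

The main device is to hash the latent factors at a resolution that varies from row to row. It adapts approximate membership testing (Carter et al. 1978) and feature hashing (Weinberger et al. 2009). A precursor of the rank-free phenomenon is that partitions of $N$ points have Vapnik–Chervonenkis (VC) dimension $N-1$ as classifiers of pairs (Bressan et al. 2019; Shihab, Akter, and Sharma 2026).

Several other ideas are borrowed. The likelihood argument follows Barron and Cover (1991), Wong and Shen (1995), and the randomized approximation of Barron et al. (2008). Polynomial sign patterns were used for collaborative filtering by Srebro, Alon, and Jaakkola (2005), and Zhang and Kileel (2023) bounded covering numbers of polynomial images. Our sharp upper bound combines the progressive mixture of Yang and Barron (1999), local entropy (Le Cam 1973), and suffix averaging (Rakhlin, Shamir, and Sridharan 2012); Compton et al. (2026) localized that mixture differently. The lower bound rests on the strong converse of channel coding (Wolfowitz 1957) and resembles the all-or-nothing phenomenon of Niles-Weed and Zadik (2020).

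Section 2 describes the model and Section 3 the methods. Section 4 states the results, Section 5 discusses their scope, and Section 6 proves them.

## 2. LATENT FACTOR MODELS AND SPARSE FACTORIZATIONS

### 2.1 Latent Factor Models

Index users by $j$ and items by $i$, regard the two index sets as disjoint, and write $e=(j,i)$. The rating $r_e$ has density $f_{\theta^0_e}$ with respect to a measure $\mu$, where $\Theta_0=(\theta_e^0)$ is unknown. It is observed when $z_e=1$, which has probability $\delta_e\in[0,1]$. All the $r_e$ and $z_e$ are independent. Let $\Omega=\{e:z_e=1\}$ and
$$
n=\sum_e\delta_e>0,\qquad \Delta=\max\Big\{1,\ \max_j\sum_i\delta_{ji},\ \max_i\sum_j\delta_{ji}\Big\}.
$$
With $h^2(\theta,\theta')=\int(f_\theta^{1/2}-f_{\theta'}^{1/2})^2d\mu$, define
$$
H^2(\Theta,\Theta')=\frac1n\sum_e\delta_eh^2(\theta_e,\theta'_e),\qquad \|\Theta\|_\delta^2=\sum_e\delta_e\theta_e^2 .
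$$
ZSY average over $UM$ entries instead of dividing by $n$, so a bound for $H$ also bounds their distance. In comparisons we give (1) its stronger reading, as a bound for $H^2$.

### 2.2 Sparse Factorizations

For matrices $A$ and $B$ with $U$ and $M$ rows and equally many columns, let $s(A,B)=\|A\|_0+\|B\|_0$. Let $d_v$ count the nonzero entries in the row of user or item $v$, and put $d_e=d_j+d_i$. Then
$$
\sum_e\delta_ed_e\le\Delta\sum_vd_v=\Delta\,s(A,B).\tag{2}
$$
Fix $L\ge1$. For positive integers $s$ and $K$, define
$$
\mathcal F(s,K)=\{AB^T:\ A,B\text{ have }K\text{ columns},\ s(A,B)\le s,\ \|AB^T\|_\infty\le L\},
$$
where $\|\cdot\|_\infty$ is the largest absolute entry. The factors in this class need not be bounded. Its cost per nonzero entry will be
$$
\ell(s,K)=\log\min\{\max(1,NK/s),\ \Delta\max(1,N/s)\}.
$$
For $N\le s\le NK$, this equals $\log\min(NK/s,\Delta)$. The condition $s\ge N$ is automatic when the preference matrix has no zero row or column.

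## 3. METHODS FOR MISSING VALUES

### 3.1 The $L_0$-Method

Let $\mathcal C$ be any collection of pairs $(A,B)$ with entries in $[-L,L]$. The number of columns is unrestricted. As in ZSY, $\hat\Theta^{L_0}=\hat A\hat B^T$, where $(\hat A,\hat B)$ is a minimizer over $\mathcal C$, assumed to exist, of
$$
-\sum_{e\in\Omega}\log f_{(AB^T)_e}(r_e)+\lambda\,s(A,B).\tag{3}
$$
Their parameter space is one choice of $\mathcal C$. It also requires both factors to have the rank of their product and the same zero columns, and it may contain predictor columns.

### 3.2 The Weighted $L_0$-Method

To reach the exact constant, we average over candidate matrices. For $1\le k\le s$, let $\mathcal N_{s,k}$ be a maximal subset of $\mathcal F(s,k)$ that contains $0$ and has pairwise $\|\cdot\|_\delta$-distances at least $6L\sqrt s$. It is finite, and it equals $\{0\}$ when $s\ge n$. Let $\mathcal I$ consist of all triples $(s,k,\Theta)$ with $\Theta\in\mathcal N_{s,k}$. For $0<\epsilon\le1/2$ and a constant $C_*$, put
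$$
\operatorname{pen}(s,k)=s\{\ell(s,k)+C_*\log(1/\epsilon)\}.
$$
The *sieve estimate* $\tilde\Theta$ maximizes $\sum_{e\in\Omega}\log f_{\theta_e}(r_e)-2\operatorname{pen}(s,k)$ over $\mathcal I$, with $\epsilon=1/2$.

For the weighted method, attach independent uniform times $T_e\in[0,1]$ to the entries. Let $g_{e,t}$ be the mixture of the densities $f_{\theta_e}$ over $\mathcal I$, with weights proportional to
$$
\exp\Big\{-\frac{\operatorname{pen}(s,k)}{1-\epsilon}\Big\}\prod_{e'\in\Omega\setminus\{e\}:\,T_{e'}\le t}f_{\theta_{e'}}(r_{e'}).
$$
The predictive density at $e$ is $\hat g_e=(1-\epsilon)^{-1}\int_\epsilon^1g_{e,t}\,dt$. Lemma 2 will convert it to a point estimate. Neither procedure uses the true sparsity or rank.

## 4. THEORY

### 4.1 A Rank-Free Error Bound

*Assumption A (Smoothness).* There are $G\ge0$ and $g_0<\infty$ such that $|f_\theta^{1/2}-f_{\theta'}^{1/2}|\le G|\theta-\theta'|$ for all real $\theta,\theta'$, and $\int Gf_{\theta_e^0}^{1/2}d\mu\le g_0$ for all $e$.

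This is the smoothness assumption of ZSY, with its moment condition normalized so that it does not depend on the dominating measure. The normal, logistic, and proportional odds models satisfy it with constant $G$.

**Theorem 1 (Rank-free error bound for the $L_0$-method).** Suppose that Assumption A holds and $\Theta_0=A_0B_0^T$ with $(A_0,B_0)\in\mathcal C$. Put $s_0=s(A_0,B_0)$. If $D\ge\max(2,\Delta)$ and
$$
\lambda\ge\lambda_0=10\log D+8\log L+6g_0+13,
$$
then, for every $t>0$,
$$
P\big\{nH^2(\hat\Theta^{L_0},\Theta_0)>\lambda s_0+4N/D+2t\big\}\le e^{-t}.
$$

Taking $\lambda=\lambda_0$ and $D=\max(2,\Delta,N/s_0)$ gives $H^2\le3\lambda_0s_0/n$ with probability at least $1-e^{-\lambda_0s_0/2}$. When $s_0\ge N$, this choice does not involve $s_0$, and the rate is $(s_0/n)\log\max(2,\Delta)$.

For example, take $U=M$, $s_0\asymp U$, and rank of order $\sqrt U$. Suppose every user and item has $\Delta$ expected ratings. Then (1) is of order $(\log U)/\Delta$ even with the best $K$, whereas Theorem 1 gives $(\log\Delta)/\Delta$. The $L_0$-method is therefore consistent however slowly $\Delta$ diverges.

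The following construction explains why the rank disappears. Fix an integer $Q\ge1$. A *sketch* $\mathsf S$ assigns each row $v$ an integer $d_v\ge0$ and a multiset of cells $S_{v1},\dots,S_{vd_v}$, listed from left to right. The cells come from the partition of $[0,1)$ into $Qd_v$ equal half-open intervals. For real coefficients $x=(x_{vm})$, define
$$
\Phi_{\mathsf S}(x)_{ji}=\sum_{m\le d_j}\sum_{m'\le d_i}x_{jm}x_{im'}\,1\{S_{jm}\cap S_{im'}\ne\emptyset\}.\tag{4}
$$

**Lemma 1 (Hashing the factors).**

(a) At most $\{e(Q+1)\}^{\sum_vd_v}$ sketches have a given vector $(d_v)$.

(b) For every $(A,B)$ there is a random pair $(\mathsf S,x)$, with $x_{v1},\dots,x_{vd_v}$ listing the nonzero entries of row $v$, that has the following property. For each $e=(j,i)$, the sum (4) consists of all nonzero terms $a_{jk}b_{ik}$ of $(AB^T)_e$, together with extra terms $a_{jk}b_{il}$, $k\ne l$, whose expected number is at most $2d_e/Q$.

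### 4.2 The Exact Minimax Risk

Write $\mathrm{KL}(f,g)=\int f\log(f/g)\,d\mu$ and $\chi^2(f,g)=\int f^2/g\,d\mu-1$. Recall that the squared Hellinger distance is at most $\mathrm{KL}$, which is at most $\chi^2$.

*Assumption B (Regular likelihood and loss).* For $\theta,\theta'\in[-L,L]$, the densities are positive and
$$
h^2(\theta,\theta')\ge c_0(\theta-\theta')^2,\qquad \chi^2(f_\theta,f_{\theta'})\le c_1(\theta-\theta')^2 .
$$
The loss $w$ is continuous on $[-L,L]^2$, and $c_2(\theta-a)^2\le w(\theta,a)\le c_3(\theta-a)^2$. The constants $c_0,\dots,c_3$ are positive.

This covers the three models above, with either $w=h^2$ or squared error. From now on, $C$ denotes a constant depending only on $L,c_0,\dots,c_3$. Put $W(\Theta_0,\hat\Theta)=n^{-1}\sum_e\delta_ew(\theta^0_e,\hat\theta_e)$.

The leading constant comes from a scalar experiment, in which one observes $r\sim f_\theta$ with probability $p$ and nothing otherwise. A *rule* maps the outcome to $[-L,L]$. For a finitely supported prior $\nu$ on $[-L,L]$, let $b_p(\nu)$ be the Bayes risk under $w$. With $f_\nu=\int f_\theta\,d\nu$, define
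$$
I(\nu)=\int\mathrm{KL}(f_\theta,f_\nu)\,d\nu(\theta),\qquad \kappa_p=\sup_\nu\frac{b_p(\nu)}{I(\nu)},\tag{5}
$$
where the supremum excludes point masses.

**Lemma 2 (From densities to point estimates).** Under Assumption B, $\kappa_p$ is continuous and nonincreasing on $[0,1]$, and $0<\kappa_1\le\kappa_0\le2c_3/c_0$. Given $p$, $\zeta>0$, and a mixture $g$ of $\{f_\theta:|\theta|\le L\}$, there is a randomized rule whose risk at every $\theta\in[-L,L]$ is at most $\kappa_p\mathrm{KL}(f_\theta,g)+\zeta$. The rule can be chosen measurably in $g$.

The *weighted estimate* $\hat\Theta^{\rm wt}$ applies this rule to the observation at each entry $e$, with $p=\delta_e$, $g=\hat g_e$, and $\zeta=1/n$.

**Theorem 2 (Adaptive error bounds).** Under Assumption B, there is a choice of $C_*$, depending only on $L$ and $c_0$, for which the following holds. Let the $\delta_e$ be arbitrary and $p=\min_e\delta_e$. For all $s,K$, all $\Theta_0\in\mathcal F(s,K)$, and $t>0$, with $\ell=\ell(s,K)$,
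$$
EW(\Theta_0,\hat\Theta^{\rm wt})\le\frac sn\Big\{\frac{\kappa_p\,\ell}{(1-\epsilon)^2}+C\log\frac1\epsilon\Big\},\tag{6}
$$
$$
P\big\{nH^2(\tilde\Theta,\Theta_0)>4s\ell+Cs+6t\big\}\le2e^{-t}.\tag{7}
$$

Thus a single estimate attains the better of the two rates without any bound on the factors. The choice $\epsilon=1/(2+\ell)$ turns (6) into
$$
EW(\Theta_0,\hat\Theta^{\rm wt})\le\frac sn\{\kappa_p\ell+C\log(2+\ell)\}.\tag{8}
$$
The next theorem shows that the first term cannot be reduced.

**Theorem 3 (Exact minimax risk).** Fix $L$, a likelihood, and a loss satisfying Assumption B, and let $\delta_e\equiv p$. Consider any sequence of values $(U,M,K,s,p)$ with $s\ge N$, $\ell=\ell(s,K)\to\infty$, and $s\ell/n\to0$. Then
$$
\inf_{\hat\Theta}\sup_{\Theta_0\in\mathcal F(s,K)}EW(\Theta_0,\hat\Theta)=(1+o(1))\,\kappa_p\,\frac sn\,\log\min\Big\{\frac{(U+M)K}{s},\ p\max(U,M)\Big\}.
$$
The infimum is over possibly randomized estimates with entries in $[-L,L]$. If $K\le\min(U,M)$, the same formula holds for the subclass whose factors are bounded by $L$, have the rank of their product, and have the same zero columns.

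The last statement places the lower bound inside the parameter space of ZSY. The risk changes form at $K\asymp sp$. Below this point, (1) has the correct order. Above it, further latent factors cost nothing to first order, and Theorem 1 has the correct order.

### 4.3 Normal Ratings

**Corollary 1 (Explicit constants).** Let $f_\theta$ be the $N(\theta,\sigma^2)$ density and let $w$ be squared error. Then $\kappa_1=2\sigma^2$ and $\kappa_0=L^2/I_L$, where
$$
I_L=\log2-E\log(1+e^{-2Lr/\sigma^2}),\qquad r\sim N(L,\sigma^2).
$$
Hence, in Theorem 3, the minimax mean squared error is asymptotic to $2\sigma^2s\ell/n$ if $p\to1$, and to $(L^2/I_L)s\ell/n$ if $p\to0$.

The constant $2\sigma^2$ is the one known for sparse normal means (Donoho et al. 1992). With most values missing the constant is different, and it tends to $L^2/\log2$ as $\sigma\to0$.

## 5. DISCUSSION

For $s\ge N$, the cost of locating a nonzero entry of the factors is limited by the number of ratings per user or item, whatever the rank. Our upper bounds allow arbitrary sampling probabilities. Exactness is proved for uniform sampling with $s\ge N$ and $\ell\to\infty$, and particular nonuniform designs may be easier.

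Theorem 1 needs only an upper bound on $\Delta$ and, like the theorem it improves, concerns a global minimizer. Theorem 2 uses known sampling probabilities, a bounded preference matrix, and the two-sided Assumption B. We do not claim that its estimates are efficiently computable, or that the minimizer of (3) attains $\kappa_p$.

## 6. TECHNICAL PROOFS

Throughout, $\Lambda(\Theta)=\sum_{e\in\Omega}\log\{f_{\theta_e}(r_e)/f_{\theta_e^0}(r_e)\}$.

### 6.1 Proof of Lemma 1

For $d\ge1$, the number of multisets of size $d$ from $Qd$ cells is $\binom{Qd+d-1}{d}\le\{e(Q+1)\}^d$. This proves (a).

For (b), give each column $k$ an independent uniform label $u_k\in[0,1)$. For each nonzero entry of row $v$, record its value and the cell of that row's partition containing its column label. The two cells recorded for $a_{jk}$ and $b_{ik}$ both contain $u_k$, so every true term appears in (4).

Suppose $d_jd_i>0$, since otherwise there are no terms. A pair $k\ne l$ contributes only if $|u_k-u_l|\le(Qd_j)^{-1}+(Qd_i)^{-1}$. The probability of this is at most twice the right side. There are at most $d_jd_i$ such pairs, so the expected number of extra terms is at most $2(d_i+d_j)/Q$. ∎

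### 6.2 Proof of Theorem 1

*Step 1: A countable family.* Set $Q=\lceil3L^2D^2\rceil$. A *code* $c=(\mathsf S,x)$ is a sketch with coefficients in $\{kL/Q:k=-Q,\dots,Q\}$. Write $\Theta^c=\Phi_{\mathsf S}(x)$ and $|c|=\sum_vd_v$. Since $e(Q+1)(2Q+1)\le65L^4D^4$, Lemma 1(a) gives
$$
\sum_c(65L^4D^5)^{-|c|}\le(1-1/D)^{-N}\le e^{2N/D}.\tag{9}
$$

*Step 2: A uniform likelihood bound for codes.* For a code $c$, put $\rho_e=d_e/D$ and $\psi_e=1\{d_e>0\}/D$, and define
$$
Y_c=\exp\Big\{\frac n2H^2(\Theta^c,\Theta_0)\Big\}\prod_{e\in\Omega}\exp(\psi_e)\,\frac{f_{\theta^c_e}^{1/2}(r_e)+\rho_eG(r_e)}{f_{\theta^0_e}^{1/2}(r_e)} .
$$
Let $\alpha_e=1-h^2(\theta_e^c,\theta_e^0)/2\in[0,1]$. The fraction has mean at most $\alpha_e+g_0\rho_e$. Independence, the bound $\psi_e\le\min(1/2,\rho_e)$, and the inequality in (2) give
$$
\log EY_c\le\sum_e\delta_e\{\exp(\psi_e)(\alpha_e+g_0\rho_e)-\alpha_e\}\le2(1+g_0)\sum_e\delta_e\rho_e\le2(1+g_0)|c|.
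$$
By (9) and Markov's inequality, with probability at least $1-e^{-t}$,
$$
\log Y_c\le|c|\{2+2g_0+\log(65L^4D^5)\}+2N/D+t\quad\text{for all }c.\tag{10}
$$

*Step 3: From codes to all factorizations.* Fix data satisfying (10). Take any $(A,B)\in\mathcal C$, and put $\Theta=AB^T$ and $s=s(A,B)$. Draw $(\mathsf S,x)$ from Lemma 1(b) and round $x$ to the nearest grid values. This gives a random code $c$, whose values of $d_v$, $\rho_e$, $\psi_e$, and $|c|=s$ are not random. Write $E_u$ for the average over this code.

Rounding changes each of the at most $d_e/2$ true terms by at most $L^2/Q$. Each extra term is at most $L^2$ in absolute value. Hence
$$
E_u|\theta_e-\theta_e^c|\le3L^2d_e/Q\le\rho_e\psi_e.\tag{11}
$$
If $d_e=0$, then $\theta_e=\theta^c_e=0$. Otherwise, Assumption A yields
$$
f_{\theta_e}^{1/2}\le(f_{\theta_e^c}^{1/2}+\rho_eG)\exp(|\theta_e-\theta_e^c|/\rho_e).
$$
It also yields $h^2(\theta_e,\theta_e^0)\le h^2(\theta^c_e,\theta_e^0)+2g_0|\theta_e-\theta^c_e|$, because $h^2(\theta,\theta')=2-2\int(f_\theta f_{\theta'})^{1/2}d\mu$. Take logarithms in the first inequality, sum, and average using (11) and (2). This gives
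$$
\tfrac12\Lambda(\Theta)+\tfrac n2H^2(\Theta,\Theta_0)\le E_u\log Y_c+g_0s .
$$
Since $4+2\log65<13$, (10) implies
$$
\Lambda(AB^T)+nH^2(AB^T,\Theta_0)\le\lambda_0s(A,B)+4N/D+2t\quad\text{for all }(A,B)\in\mathcal C.\tag{12}
$$
Finally, (3) gives $\Lambda(\hat\Theta^{L_0})\ge\lambda\{s(\hat A,\hat B)-s_0\}$. Substituting this in (12) proves the theorem. ∎

If $q_0$ predictor columns are left unpenalized, they contribute at most $q_0N$ to $s(A,B)$. By (12), the theorem then holds with $s_0$ replaced by the latent sparsity plus $q_0N$.

### 6.3 Proof of Lemma 2

Let $\theta,\theta'$ be independent with law $\nu$. The triangle inequality through $f_\nu$ gives
$$
2c_0\operatorname{Var}(\nu)\le Eh^2(\theta,\theta')\le4I(\nu).
$$
Since $b_0(\nu)\le c_3\operatorname{Var}(\nu)$, we obtain $\kappa_0\le2c_3/c_0$. Positivity of the densities gives $b_1(\nu)\ge c_2E\operatorname{Var}(\theta\mid r)>0$ for a two-point prior. Also, $b_p=(1-p)b_0+pb_1$ and $0\le b_1\le b_0$. Hence $\kappa_p$ is nonincreasing and $|\kappa_p-\kappa_{p'}|\le\kappa_0|p-p'|$.

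The risk functions of all rules are uniformly bounded and equicontinuous, because $w$ is uniformly continuous and $\|f_\theta-f_{\theta'}\|_1\le\sqrt{c_1}|\theta-\theta'|$. So finitely many of them, $R_1,\dots,R_m$, approximate all the others uniformly within $\zeta/2$. For every finitely supported $\nu$,
$$
\min_k\int R_k\,d\nu\le\kappa_pI(\nu)+\frac\zeta2\le\kappa_p\int\mathrm{KL}(f_\theta,g)\,d\nu+\frac\zeta2,
$$
since the last integral equals $I(\nu)+\mathrm{KL}(f_\nu,g)$. The minimax theorem (Fan 1953) allows minimum and supremum to be exchanged for a function affine in each argument on the product of a finite simplex and a convex set. It provides a mixture of the $m$ rules with risk at most $\kappa_p\mathrm{KL}(f_\theta,g)+\zeta/2$ for every $\theta$. A nearby mixture with rational weights satisfies the claim.

Choose the first valid rational mixture in a fixed enumeration. This choice is measurable because validity can be checked at rational $\theta$. Indeed,
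$$
\mathrm{KL}(f_{\theta'},g)-\mathrm{KL}(f_\theta,g)=\mathrm{KL}(f_{\theta'},f_\theta)+\int(f_{\theta'}-f_\theta)\log(f_\theta/g)\,d\mu
$$
tends to zero as $\theta'\to\theta$. This follows from Cauchy–Schwarz, the inequality $\log^2x\le x+1/x$, and the bound $\chi^2(f_\theta,g)\le4c_1L^2$ given by convexity. ∎

### 6.4 A Local Entropy Bound

We use two published results.

* If $P(x,y)$ is a polynomial of degree at most two in $x\in\mathbb R^s$ for every $y$, then the sets $\{y:P(x,y)\ge0\}$ have VC dimension at most $2s\log_224\le10s$ (Anthony and Bartlett 1999, Theorem 8.3).
* In a class of VC dimension at most $m$, a family of sets whose pairwise symmetric differences have probability greater than $\eta\in(0,1)$ has at most $e(m+1)(2e/\eta)^m$ members (Haussler 1995, Corollary 1).

**Lemma 3 (Local entropy).** There is an absolute constant $C_1$ such that, for every matrix $\Theta_0$ and every $R\ge1$,
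$$
\#\{\Theta\in\mathcal N_{s,k}:\|\Theta-\Theta_0\|_\delta\le6LR\sqrt s\}\le e^{s\ell(s,k)}(C_1R)^{10s}.
$$

*Proof.* Say that a map $\Phi:\mathbb R^s\to\mathbb R^{U\times M}$ with quadratic coordinates *captures* $\Theta$ if some $\Phi(x)$ agrees with $\Theta$ outside a set $F$ with $\sum_{e\in F}\delta_e\le2s$.

Fixing the supports of the factors gives at most $\{e\max(1,Nk/s)\}^s$ maps, which together capture $\mathcal F(s,k)$. Alternatively, take $Q=\lceil\Delta\rceil$. By Lemma 1(b) and (2), the entries having an extra term have expected total weight at most $2s$. So the maps $\Phi_{\mathsf S}$ with $\sum_vd_v\le s$, padded with unused variables, also capture $\mathcal F(s,k)$. Their number is at most
$$
\binom{N+s}{s}\{e(Q+1)\}^s\le\{6e^2\Delta\max(1,N/s)\}^s.
$$
Thus $(6e^2)^se^{s\ell(s,k)}$ maps suffice. It remains to count the net points in the ball that one map $\Phi$ captures.

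Take independent variables $\xi_e\sim\text{Bernoulli}(\delta_e/(8s))$, $\gamma_e\sim N(0,1)$, and $y$ uniform on $[-40LR,40LR]$. Put $V(\Theta)=\sum_e\xi_e\gamma_e(\theta_e-\theta_e^0)$. Fix a parameter $x$ and an exceptional set for each captured point. Consider two such points $\Theta^1,\Theta^2$, with parameters $x^1,x^2$, and let $F$ be the union of their exceptional sets.

The event $\mathcal E=\{\xi_e=0\text{ for all }e\in F\}$ has probability at least $1/2$. It is independent of $Z=\sum_{e\notin F}\xi_e(\theta^1_e-\theta^2_e)^2$, which satisfies
$$
EZ\ge\frac{36L^2s-16L^2s}{8s}\ge2L^2,\qquad EZ^2\le(EZ)^2+4L^2EZ\le3(EZ)^2 .
$$
The Paley–Zygmund inequality gives $P(Z\ge L^2)\ge1/12$. On $\mathcal E$, the difference $V(\Theta^1)-V(\Theta^2)$ is $N(0,Z)$ given $\xi$. Therefore
$$
P\{\mathcal E,\ |V(\Theta^1)-V(\Theta^2)|\ge L\}\ge\tfrac12\cdot\tfrac1{12}\cdot0.3=\tfrac1{80}.
$$
Each $V(\Theta^a)$, $a=1,2$, has second moment at most $4.5L^2R^2$. The probability that either exceeds $40LR$ in absolute value is thus at most $9/1600<1/160$. It follows that, with probability greater than $1/(160\cdot80R)$, the event $\mathcal E$ occurs and $y$ lies strictly between the two values.

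On $\mathcal E$ we have $V(\Theta^a)=V(\Phi(x^a))$. Hence the sets $\{(\xi,\gamma,y):V(\Phi(x^a))\ge y\}$, $a=1,2$, have a symmetric difference of probability greater than $1/(12800R)$. The two quoted results bound the number of captured points by $e(10s+1)(25600eR)^{10s}$. ∎

### 6.5 Proof of Theorem 2

Deleting zero columns, we may assume $K\le s$; this does not increase $\ell$. By maximality, some $\Theta^*\in\mathcal N_{s,K}$ satisfies $\|\Theta^*-\Theta_0\|^2_\delta\le36L^2s$. Write $\operatorname{pen}^*=\operatorname{pen}(s,K)$.

*Step 1: A localized Kraft inequality.* Divide a net $\mathcal N_{s',k}$ into shells of width $6L\sqrt{s'}$ around $\Theta_0$. Since $nH^2\ge c_0\|\Theta-\Theta_0\|_\delta^2$, Lemma 3 gives
$$
\sum_{\Theta\in\mathcal N_{s',k}}e^{-\epsilon^2nH^2(\Theta,\Theta_0)}\le e^{s'\ell(s',k)}\Big\{\sum_{R=1}^\infty(C_1R)^{10}e^{-36c_0L^2\epsilon^2(R-1)^2}\Big\}^{s'} .
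$$
The sum in braces is $O(\epsilon^{-11})$, so it is at most $\epsilon^{-C_2}$ for some $C_2$ depending only on $c_0$ and $L$. Choose $C_*=C_2+2$. Then
$$
\sum_{\mathcal I}\exp\{-\operatorname{pen}-\epsilon^2nH^2(\Theta,\Theta_0)\}\le\sum_{s'\ge1}s'4^{-s'}<1.\tag{13}
$$
As $H^2\le2$, this also shows that the weights in Section 3.2 have a finite sum almost surely.

*Step 2: The predictive risk.* Let $\Lambda_t$ be $\Lambda$ restricted to entries with $T_e\le t$, and put
$$
Z_t=\sum_{\mathcal I}\exp\{\Lambda_t(\Theta)-\operatorname{pen}/(1-\epsilon)\}.
$$
The weighted arithmetic–geometric mean inequality gives $f^{1-\epsilon}g^\epsilon\le(1-2\epsilon)f+2\epsilon\sqrt{fg}$. Hence $\int f_\theta^{1-\epsilon}f_{\theta'}^\epsilon\,d\mu\le1-\epsilon h^2(\theta,\theta')$. Entry $e$ is observed by time $\epsilon$ with probability $\epsilon\delta_e$, so
$$
Ee^{(1-\epsilon)\Lambda_\epsilon(\Theta)}\le e^{-\epsilon^2nH^2(\Theta,\Theta_0)}.
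$$
Subadditivity of $x^{1-\epsilon}$ and (13) give $EZ_\epsilon^{1-\epsilon}\le1$. By Jensen's inequality, $E\log Z_\epsilon\le0$. Keeping only the term of $\Theta^*$ in $Z_1$ gives
$$
-E\log Z_1\le\operatorname{pen}^*/(1-\epsilon)+36c_1L^2s.
$$

At the time $T_e$ of an observed entry, $Z_t$ is multiplied by $g_{e,T_e}(r_e)/f_{\theta_e^0}(r_e)$. The process $(g_{e,t})_t$ is independent of $(z_e,r_e,T_e)$. Therefore
$$
E\log\frac{Z_\epsilon}{Z_1}=\sum_e\delta_e\int_\epsilon^1E\,\mathrm{KL}(f_{\theta_e^0},g_{e,t})\,dt .
$$
By convexity of $\mathrm{KL}$,
$$
\sum_e\delta_eE\,\mathrm{KL}(f_{\theta^0_e},\hat g_e)\le\frac{\operatorname{pen}^*}{(1-\epsilon)^2}+72c_1L^2s .
$$
Since $\hat g_e$ is independent of $(z_e,r_e)$, Lemma 2 applies conditionally on it. We have $\kappa_{\delta_e}\le\kappa_p\le C$ and $\sum_e\delta_e\zeta=1\le s$, and (6) follows.

*Step 3: The tail bound.* Take $\epsilon=1/2$. Since $Ee^{\Lambda(\Theta)/2}\le e^{-nH^2(\Theta,\Theta_0)/2}$, (13) and Markov's inequality show that, with probability at least $1-e^{-t}$,
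$$
\tfrac12\Lambda(\Theta)-\operatorname{pen}+\tfrac n4H^2(\Theta,\Theta_0)\le t\quad\text{throughout }\mathcal I .
$$
Also,
$$
Ee^{-\Lambda(\Theta^*)}=\prod_e\{1+\delta_e\chi^2(f_{\theta_e^0},f_{\theta_e^*})\}\le e^{36c_1L^2s},
$$
so $-\Lambda(\Theta^*)\le36c_1L^2s+t$ with probability at least $1-e^{-t}$. On both events, the definition of $\tilde\Theta$ gives
$$
nH^2(\tilde\Theta,\Theta_0)\le4t+4\operatorname{pen}^*-2\Lambda(\Theta^*)\le4s\ell+Cs+6t.\qquad∎
$$

### 6.6 Proof of Theorem 3

The upper bound follows from (8), because $\kappa_p\ge\kappa_1>0$. For the lower bound, assume $U\ge M$ by symmetry, and pass to a subsequence along which $p\to p_*$. Fix $\eta\in(0,1)$ and a prior $\nu$ as in (5), and write $I=I(\nu)$.

*Step 1: A prior on matrices.* Set
$$
d=\lceil2s/U\rceil,\qquad q=\lfloor e^\ell/\ell^2\rfloor,\qquad m=\lfloor(1-\eta)\ell/(pI)\rfloor .
$$
Eventually $d\le3s/U$ and $e^\ell\le\min(2UK/s,pU)$. Consequently,
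$$
dq\le\frac{6K}{\ell^2},\qquad dq(m+2)\le\frac{3sp}{\ell^2}\Big(\frac{\ell}{pI}+2\Big)=o(s),\qquad dm\le\frac{3Ms\ell}{nI}=o(M).\tag{14}
$$
Choose $d$ disjoint blocks of $m$ items, and use $dq$ columns indexed by $(g,k)$ with $g\le d$ and $k\le q$. For each item $i$ in block $g$ and each $k$, draw $B_{i,(g,k)}$ independently from $\nu$.

The first $\lceil U/2\rceil$ users and the $d$ blocks form at least $s$ pairs $(j,g)$. Declare $\lfloor(1-\eta)s\rfloor$ of them active. For each active pair, draw $J_{jg}$ independently and uniformly from $\{1,\dots,q\}$, and set $A_{j,(g,J_{jg})}=1$.

If $K\le M$, also give each column its own unused *marker user*, with entry $1$ in $A$, and its own unused *marker item*, with entry $L$ in $B$. All remaining entries are zero, and we pad with zero columns up to $K$. By (14), the construction eventually fits and has at most $s$ nonzero entries. Each entry of $AB^T$ has at most one nonzero term, so $AB^T\in\mathcal F(s,K)$. With the markers, $A$, $B$, and $AB^T$ all have rank $dq$, so the prior is supported on the stated subclass.

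*Step 2: The labels cannot be decoded.* Reveal $B$ to the estimator. Fix an active pair $(j,g)$ and an item $i$ in block $g$, and write $J=J_{jg}$. Let $\mathcal D$ be the data of user $j$ on the other items of this block and on its marker items, including the observation indicators. Given $B$, the likelihood factorizes over active pairs. Thus the posterior of $J$ given $B$ and all data except entry $(j,i)$ is
$$
\omega_k=P(J=k\mid B,\mathcal D).
$$

Let $P_*$ be the law of $\mathcal D$ with the same sampling, but with independent ratings of density $f_\nu$ on block items and $f_0$ on marker items. Let $\Gamma_k$ be the log-likelihood ratio of $\mathcal D$ given $(B,J=k)$ relative to $P_*$. Changing measure and using $\sum_k\omega_k=1$ gives, for every $x$,
$$
E\sum_k\omega_k^2=E\omega_J\le P(\Gamma_J>x)+\frac1qE_BE_*\sum_k\omega_ke^{\Gamma_k}1\{\Gamma_k\le x\}\le P(\Gamma_J>x)+\frac{e^x}q .
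$$
Averaged over $B$, the variable $\Gamma_J$ is a sum of $m-1$ independent terms with mean $pI$ and second moment at most $Cp$, plus at most one marker term with second moment at most $C$. These moment bounds follow from $\log^2y\le y+1/y$ and Assumption B. Hence $E\Gamma_J\le(1-\eta)\ell+C$ and $\operatorname{Var}(\Gamma_J)=O(\ell)$. With $x=(1-\eta/2)\ell$, Chebyshev's inequality gives $E\sum_k\omega_k^2\to0$, uniformly in $(j,g,i)$.

*Step 3: Reduction to the scalar experiment.* Given $B$ and all data except entry $(j,i)$, the parameter $\theta_{ji}$ has the law $\hat\nu$ that puts mass $\omega_k$ at $B_{i,(g,k)}$. Unconditionally, these $q$ locations are independent with law $\nu$. They are also independent of $(\omega_k)$, which does not involve row $i$ of $B$. Computing the variance of each atom gives
$$
E\|\hat\nu-\nu\|_1\le|\operatorname{supp}\nu|\Big(E\sum_k\omega_k^2\Big)^{1/2}\to0 .
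$$
The remaining observation, at $(j,i)$, is the scalar experiment of Section 4.2. Every estimate therefore satisfies
$$
Ew(\theta_{ji},\hat\theta_{ji})\ge Eb_p(\hat\nu)\ge b_p(\nu)-(\max w)E\|\hat\nu-\nu\|_1=b_{p_*}(\nu)-o(1).
$$
There are $m\lfloor(1-\eta)s\rfloor$ such entries, each of weight $p/n$, and $m\to\infty$. The Bayes risk is thus at least
$$
\Big\{(1-\eta)^2\frac{b_{p_*}(\nu)}{I(\nu)}-o(1)\Big\}\frac{s\ell}n .
$$
Let $\eta\downarrow0$, take the supremum over $\nu$, and use $\kappa_p\to\kappa_{p_*}$. ∎

### 6.7 Proof of Corollary 1

Let $X$ have finite variance and let $Z$ be an independent standard normal variable. The derivative in $\gamma$ of the mutual information between $X$ and $\sqrt\gamma X+Z$ is half the minimum mean squared error, which is nonincreasing in $\gamma$ (Guo, Shamai, and Verdú 2005). Hence
$$
b_1(\nu)\le2\sigma^2I(\nu)\le\operatorname{Var}(\nu),
$$
and information is concave in the squared scale of the prior. For $\nu$ uniform on $\{\pm a\}$, we have $b_1(\nu)/a^2=1-E\tanh^2(ar/\sigma^2)\to1$ as $a\to0$. This proves $\kappa_1=2\sigma^2$.

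Next, $b_0(\nu)=\operatorname{Var}(\nu)$. The laws on $\operatorname{supp}\nu$ with the same mean as $\nu$ form a polytope whose vertices have at most two atoms. On this polytope, variance is affine and $I$ is concave, so it suffices to consider two-point priors. By translation invariance and concavity in the squared scale, moving the atoms to $\pm L$ does not decrease $\operatorname{Var}(\nu)/I(\nu)$.

Let such a prior have mean $aL$, so that its variance is $(1-a^2)L^2$. The variable $|r|$ is independent of $\theta$. Given $|r|$, the signs of $r$ and $\theta$ agree with probability $(1+\tau)/2$, where $\tau=\tanh(L|r|/\sigma^2)$. Therefore
$$
I(\nu)=E\{\phi(\tau)-\phi(a\tau)\},\qquad \phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},
$$
since $\phi(x)$ equals $\log2$ minus the entropy of a Bernoulli$((1+x)/2)$ variable. At $a=0$, this information is $I_L$. Because $\phi(a\tau)\le a^2\phi(\tau)$, we have $I(\nu)\ge(1-a^2)I_L$, with equality at $a=0$. Thus $\kappa_0=L^2/I_L$. The two limits follow from Theorem 3 and the continuity of $\kappa_p$. ∎

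## REFERENCES

Anthony, M., and Bartlett, P. L. (1999), *Neural Network Learning: Theoretical Foundations*, Cambridge: Cambridge University Press.

Barron, A. R., and Cover, T. M. (1991), "Minimum Complexity Density Estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Barron, A. R., Huang, C., Li, J. Q., and Luo, X. (2008), "The MDL Principle, Penalized Likelihoods, and Statistical Risk," in *Festschrift in Honor of Jorma Rissanen*, Tampere.

Bressan, M., Cesa-Bianchi, N., Paudice, A., and Vitale, F. (2019), "Correlation Clustering With Adaptive Similarity Queries," in *Advances in Neural Information Processing Systems* (Vol. 32).

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. (1978), "Exact and Approximate Membership Testers," in *Proceedings of the 10th ACM Symposium on Theory of Computing*, pp. 59–65.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026), "Ratio Covers of Convex Sets and Optimal Mixture Density Estimation," arXiv:2602.16142.

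Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992), "Maximum Entropy and the Nearly Black Object," *Journal of the Royal Statistical Society*, Series B, 54, 41–81.

Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Gao, C., Lu, Y., Ma, Z., and Zhou, H. H. (2016), "Optimal Estimation and Completion of Matrices With Biclustering Structures," *Journal of Machine Learning Research*, 17, 1–29.

Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

Haussler, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube With Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory*, Series A, 69, 217–232.

Klopp, O., Lu, Y., Tsybakov, A. B., and Zhou, H. H. (2019), "Structured Matrix Estimation and Completion," *Bernoulli*, 25, 3883–3911.

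Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Niles-Weed, J., and Zadik, I. (2020), "The All-or-Nothing Phenomenon in Sparse Tensor PCA," in *Advances in Neural Information Processing Systems* (Vol. 33).

Rakhlin, A., Shamir, O., and Sridharan, K. (2012), "Making Gradient Descent Optimal for Strongly Convex Stochastic Optimization," in *Proceedings of the 29th International Conference on Machine Learning*.

Sambasivan, A. V., and Haupt, J. D. (2018), "Minimax Lower Bounds for Noisy Matrix Completion Under Sparse Factor Models," *IEEE Transactions on Information Theory*, 64, 3274–3285.

Shihab, I. F., Akter, S., and Sharma, A. (2026), "On the Sparsifiability of Correlation Clustering: Approximation Guarantees Under Edge Sampling," arXiv:2602.13684.

Soni, A., Jain, S., Haupt, J., and Gonella, S. (2016), "Noisy Matrix Completion Under Sparse Factor Models," *IEEE Transactions on Information Theory*, 62, 3636–3661.

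Srebro, N., Alon, N., and Jaakkola, T. (2005), "Generalization Error Bounds for Collaborative Prediction With Low-Rank Matrices," in *Advances in Neural Information Processing Systems* (Vol. 17).

Weinberger, K., Dasgupta, A., Langford, J., Smola, A., and Attenberg, J. (2009), "Feature Hashing for Large Scale Multitask Learning," in *Proceedings of the 26th International Conference on Machine Learning*, pp. 1113–1120.

Wolfowitz, J. (1957), "The Coding of Messages Subject to Chance Errors," *Illinois Journal of Mathematics*, 1, 591–606.

Wong, W. H., and Shen, X. (1995), "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs," *The Annals of Statistics*, 23, 339–362.

Yang, Y., and Barron, A. (1999), "Information-Theoretic Determination of Minimax Rates of Convergence," *The Annals of Statistics*, 27, 1564–1599.

Zhang, Y., and Kileel, J. (2023), "Covering Number of Real Algebraic Varieties and Beyond: Improved Bounds and Applications," arXiv:2311.05116.

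Zhu, Y., Shen, X., and Ye, C. (2016), "Personalized Prediction and Sparsity Pursuit in Latent Factor Models," *Journal of the American Statistical Association*, 111, 241–252.
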